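# How far can a local graph embedding zoom in?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse graphs with many triangles can be modelled by placing the nodes on a $d$-dimensional manifold in an infinite-dimensional inner product space. It has been proposed to embed such a graph one neighbourhood at a time, using either the edges inside the neighbourhood (the core) or all edges touching it (the slice). We determine how small the neighbourhood can be in each case. For the slice, with expected degree of order $\lambda$, the critical radius is $\lambda^{-2/(d+4)}$ on a homogeneous manifold, but $\lambda^{-1/2}$ under a generic distribution, where weighted degrees succeed after low-rank factorisation has failed. We also find the exact asymptotic error with which a slice locates a node. It matches that of the whole graph if and only if the radius is much larger than $\lambda^{-1/(d+2)}$.

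## 1 INTRODUCTION

Network data are often local. An organisation sees the messages sent and received by its members, but not those exchanged between outsiders. Even when a whole graph is available, we may only want to represent a small part of it.

There is also a theoretical reason to work locally. Low-dimensional inner product models cannot generate sparse graphs with many triangles (Seshadhri et al., 2020). Sansford et al. (2023) showed that infinite-dimensional ones can, with positions on a low-dimensional manifold. Since a small piece of the manifold is almost flat, they suggested selecting the nodes in a ball and factorising one of two matrices. The *core* is the adjacency matrix among those nodes, and the *core-periphery slice* consists of their full rows. They proved that the core is dense as long as it holds many nodes. They also suggested, tentatively, that using the slice instead of the whole graph costs no accuracy.

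However, shrinking the ball makes its nodes more alike, and eventually their differences disappear into the noise. This paper finds the radius at which that happens, for any method. The answer for the slice turns on whether the distribution of a node's link probabilities changes as the node moves. We then give a formula for the information in a slice, and an estimator which attains it without knowing the kernel.

**Related work.** Sansford et al. (2026) develop a locally weighted spectral embedding, and Chan and Li (2023) fit low-rank models to sampled rows of a graph. For whole graphs, Tang and Cape (2025) prove central limit theorems at infinite rank, and Xie and Xu (2023) give an efficient estimator at finite rank. We know of no earlier lower bounds for a shrinking core or slice.

The exponent $2/(d+4)$ is the one suggested by work on very rectangular matrices, which is also the source of diagonal deletion (Florescu and Perkins, 2016; Cai and Zhang, 2018; Cai et al., 2021). We show that it is the true exponent only in degenerate cases. The mechanism is related to the removal of spectral thresholds by a prior with non-zero mean, and our information formula uses a Gaussian channel familiar from the same literature (Lesieur et al., 2017). Here the informative mean is a conditional one, given the probability of linking to the core. Our weighted degrees resemble the degree profiles of Ding et al. (2021). Reaching efficiency through a growing list of moments follows Chamberlain (1987).

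## 2 THE RESOLUTION OF A LOCAL EMBEDDING

**Setup.** Let $\mathcal M\subset\ell^2$ be a smooth embedded $d$-dimensional manifold on which $\langle y,y'\rangle\in[0,1]$ and $\|y\|^2=p$, for a constant $p\in(0,1]$. Node positions form a Poisson process of intensity $\lambda F$, where the measure $F$ may have infinite mass. Nodes at $y$ and $y'$ are linked independently with probability $\langle y,y'\rangle$.

Fix $x\in\mathcal M$ and an orthonormal basis of its tangent space. For $y\in\mathcal M$, write
$$t(y)=\langle x,y\rangle,\qquad g(y)\in\mathbb R^d\ \text{ for the tangent components of }y .$$
Near $x$, the map $g$ is a chart with $g(x)=0$. Let $\phi$ be its inverse, and put $f(z,y)=\langle\phi(z),y\rangle$. We assume:

- **(A1)** Near $x$, $F$ has a continuous positive density in this chart.
- **(A2)** $\int t^{1/2}\,dF<\infty$, and $|\nabla_z^kf(z,y)|\le C_k\,t(y)^{0.9}$ for all $k\ge0$, all $y$, and all $z$ in a fixed neighbourhood of $0$.

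The *core nodes* are those with positions $X_1,\dots,X_m$ in the ball $B_r(x)$. The others form the *periphery*. Throughout,
$$\lambda\to\infty,\qquad r\to0,\qquad \lambda r^d\to\infty .$$
The last condition is the one under which Sansford et al. (2023) show that the core is dense. We condition on $m\asymp\lambda r^d$. The local coordinates $Z_i=g(X_i)$ are then i.i.d., and $Z_i/r$ is asymptotically uniform on the unit ball. Estimators may use $d$, $r$ and $\lambda$.

**Definition 1.** A view of the graph *resolves* the neighbourhood if there are $\hat Z_1,\dots,\hat Z_m\in\mathbb R^d$, computed from that view, with
$$\min_{O\text{ orthogonal}}\ \frac1m\sum_{i}|O\hat Z_i-Z_i|^2=o_P(r^2).$$

**Question.** For which radii do the core and the slice resolve the neighbourhood, and what does the slice lose against the whole graph?

**Main result.** The answer involves the moments $M_k(z)=\int f(z,y)^k\,dF(y)$ of a node's link probabilities.

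**Definition 2.** The *visible subspace* is
$$V=\operatorname{span}\{\nabla M_k(0):k\ge1\}=\operatorname{span}\Big\{\int t^kg\,dF:k\ge0\Big\}.$$

A finite signed measure on $[0,1]$ is determined by its moments. Hence $b\perp V$ if and only if $\mathbb E[b\cdot g\mid t]=0$, where conditioning on $t$ refers to $F$.

**Theorem 3.** Each view below resolves the neighbourhood if and only if the stated condition holds.

| View | Condition | Critical radius |
|---|---|---|
| Core, $p<1$ | $\lambda r^{d+4}\to\infty$ | $\lambda^{-1/(d+4)}$ |
| Core, $p=1$ | $\lambda r^{d+2}\to\infty$ | $\lambda^{-1/(d+2)}$ |
| Slice, $V\ne\mathbb R^d$ | $\lambda^2r^{d+4}\to\infty$ | $\lambda^{-2/(d+4)}$ |
| Slice, $V=\mathbb R^d$ | $\lambda r^2\to\infty$ | $\lambda^{-1/2}$ |

The last condition is necessary even for the whole graph. All the lower bounds hold with $\mathcal M$ and $F$ known.

To describe the error above the threshold, put
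$$s=\frac{mr^2}{d+2},\qquad v=t(1-t),\qquad h=\frac{g}{\sqrt v}.$$
With $G$ an independent standard Gaussian vector, let $\hat h_s=\mathbb E[h\mid t,\ \sqrt s\,h+G]$ and
$$I(s)=\int\mathbb E\big[\hat h_s\hat h_s^\top\big]\,dF,\qquad I(\infty)=\int hh^\top dF,\qquad J=\lambda I(s).$$
Each peripheral node acts as a landmark. Its column reveals $t$, but only a noisy version of its direction $h$. By Lemma 6, the two conditions for the slice in Theorem 3 both say that $r^2\lambda_{\min}(J)\to\infty$.

An exact error only makes sense once the coordinate system is fixed. We therefore reveal the coordinates of $m_0$ core nodes, called *anchors*, where $m_0=o(m)$ tends to infinity arbitrarily slowly. Node 1 is not an anchor.

**Theorem 4.** Suppose that $r^2\lambda_{\min}(J)\to\infty$ and that $s$ converges in $[0,\infty]$. For an estimator $\hat Z_1$, a unit vector $e$ and $T>0$, let
$$\mathcal R_T(e)=\mathbb E\min\big\{(e^\top J^{1/2}(\hat Z_1-Z_1))^2,\ T\big\}.$$

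(a) Every estimator based on the slice has $\lim_{T\to\infty}\liminf_\lambda\mathcal R_T(e)\ge1$, even if it knows $\mathcal M$, $F$ and $Z_2,\dots,Z_m$. The same holds for the whole graph with $\lambda I(\infty)$ in place of $J$.

(b) Suppose also that $r\le\lambda^{-c}$ for some $c>0$. For each $\varepsilon>0$, there is an estimator based on the slice and the anchors with $\limsup_\lambda\mathcal R_T(e)\le1+\varepsilon$ for all $e$ and $T$. It depends on $\mathcal M$ and $F$ only through tuning constants.

Thus $J^{-1}$ is the optimal error covariance.

**Approach.** When $V=\mathbb R^d$, we describe each core node by a few weighted degrees, weighting each neighbour by a power of its number of links to the core. These vary with position at first order. Otherwise we use counts of common neighbours, in which the useful term is of second order. For the lower bounds, we reveal the other core positions and the value of $t$ at each peripheral node, and compute the Fisher information in the resulting mixture.

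**Example 1.** Take the Gaussian kernel $e^{-|z-z'|^2/2}$ on $\mathbb R^d$, latent distribution $\mathcal N(0,\Sigma)$, and a ball centred at the latent point $z_0$. The gradient of $M_k$ is a non-zero multiple of $(\Sigma+k^{-1}\mathrm{Id})^{-1}z_0$. So $\dim V$ is the number of eigenspaces of $\Sigma$ in which $z_0$ has a non-zero component. If the variances are distinct, $V=\mathbb R^d$ at almost every centre. If they are equal, only the radial direction is visible.

**Example 2.** With the same kernel and Lebesgue measure, every $M_k$ is constant, so $V=\{0\}$. The same is true of the uniform circle of Sansford et al. (2023). On $\mathbb R^d$ we have $|h|^2=|y|^2/(e^{|y|^2/2}-1)$ at latent displacement $y$. Expanding in a geometric series and using Lemma 6 gives
$$I(\infty)=(2\pi)^{d/2}\zeta(1+\tfrac d2)\,\mathrm{Id},\qquad 
I(s)\sim s\,\tfrac{d+2}{d}(2\pi)^{d/2}\big\{\zeta(1+\tfrac d2)-\zeta(2+\tfrac d2)\big\}\mathrm{Id}\quad(s\to0),$$
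where $\zeta$ is the Riemann zeta function.

**Model assumptions.** The norm is constant for every stationary kernel. Assumption (A2) holds for Gaussian kernels with bounded latent density, and for smooth positive kernels on compact manifolds with finite $F$. Allowing infinite mass lets the Poisson model represent a growing manifold, with expected degree of order $\lambda$ and vanishing edge density.

## 3 IMPLICATIONS

**Core versus slice.** Without noise, the core is the Gram matrix of its nodes and determines them up to isometry. The advantage of the slice is statistical, and it is large. The core needs $m\gg\lambda^{4/(d+4)}$ nodes, or $m\gg\lambda^{2/(d+2)}$ when $p=1$. For the slice, any diverging number of nodes is enough if $d\ge4$, or if $d\ge2$ and $V=\mathbb R^d$.

**Slice versus whole graph.** Lemma 6 shows that $I(s)\prec I(\infty)$ for every finite $s$. So the slice loses nothing precisely when $r\gg\lambda^{-1/(d+2)}$. Below this radius, the optimal variance is multiplied by a constant if $V=\mathbb R^d$, and by a factor of order $1/s$ in the worst direction otherwise.

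The manifold departs from its tangent plane by order $r^2$. This is small against the whole-graph error $\lambda^{-1/2}$ only when $r\ll\lambda^{-1/4}$. For $d\ge2$, then, no radius makes the slice both lossless and flat to within that error.

**Uniform distributions are the hard case.** The condition $V=\mathbb R^d$ is generic. Choose $d$ points near $x$ with distinct values of $t$ and linearly independent values of $g$, and let $F_1$ consist of narrow smooth bumps at those points. By Vandermonde's formula, the vectors $\int t^kg\,dF_1$, $0\le k<d$, are independent. The corresponding determinant for $F+\varepsilon F_1$ is a non-zero polynomial in $\varepsilon$. Thus an arbitrarily small perturbation makes every direction visible.

**Factorisation stops working too early.** The embedding proposed by Sansford et al. (2023) is a rank-$(d+1)$ factorisation of the slice. For the core positions to be linear images of its rows, up to $o(r)$, its column space must approach the span of the all-ones vector $\mathbf 1$ and the columns of $\mathbf Z=(Z_1,\dots,Z_m)^\top$.

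**Proposition 5.** Suppose that $\lambda r^2\to\infty$ and $\lambda^2r^{d+4}\to0$. Let $\hat P$ project onto the leading $d+1$ left singular vectors of the slice, and let $P$ project onto the span of $\mathbf 1$ and $\mathbf Z$. Whatever $V$ is, $\|\hat P-P\|$ does not tend to zero in probability.

This range of radii is non-empty for $d\le3$. Weighted degrees resolve the neighbourhood throughout it when $V=\mathbb R^d$.

## 4 DISCUSSION

A slice can be more informative than its approximate rank suggests. Its columns can be sorted by their distance from the core well before their directions can be estimated, and an uneven distribution turns that sorting into a coordinate system.

We have taken membership of the ball as given, whereas a neighbourhood selected from the same edges would introduce dependence. We have also assumed a constant norm, and have not computed the error inside the critical windows.

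## A APPENDIX

### A.1 Preliminaries

Constants may depend on the model. We write $\Pi$ for the projection onto $V$, put $H=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$, and write $\mathbf M^\circ$ for a matrix $\mathbf M$ with its diagonal set to zero. Nodes with $t=0$ have no links to the core, by (A2), and are ignored.

Since $p-t(y)=\|y-x\|^2/2$, membership of the periphery is determined by $t$. By the law of large numbers,
$$\mathbf Z^\top\mathbf Z=s\{\mathrm{Id}+o_P(1)\},\qquad \mathbf Z^\top\mathbf 1=o_P(mr).$$
For $|z|\le r$, (A2) gives
$$f(z,y)=t+z\cdot g+O(r^2t^{0.9}),\qquad\nabla f(z,y)=g+O(rt^{0.9}).\tag{1}$$
Apply Taylor's formula to the non-negative functions $f$ and $1-f$, with a step equal to a small multiple of $\mp t^{-0.9}\nabla f$. This gives
$$|\nabla f|^2\lesssim t^{0.9}f(1-f),\qquad\text{and in particular}\qquad|h|^2\lesssim t^{0.9}.\tag{2}$$

**Lemma 6.** The function $I$ is continuous and non-decreasing on $[0,\infty]$. The null space of $I(0)$ is $V^\perp$, and $I(s)\prec I(\infty)$ for $s<\infty$. The matrix $\Gamma=\int\mathbb E[hh^\top\mid t]^2\,dF$ is positive definite and, as $s\to0$, uniformly in $b$,
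$$b^\top I(s)b=\{1+o(1)\}\,b^\top\{I(0)+s\Gamma\}b\asymp|\Pi b|^2+s|b|^2.\tag{3}$$
Hence $\lambda_{\min}(I(s))\asymp1$ if $V=\mathbb R^d$, and $\lambda_{\min}(I(s))\asymp\min(s,1)$ otherwise.

*Proof.* Lowering $s$ amounts to adding noise, which gives monotonicity. Continuity follows from Bayes' formula, the bound $\mathbb E|h-\hat h_s|^2\le d/s$ given $t$, and dominated convergence using (2). The null space is identified after Definition 2.

For finite $s$, the posterior law of $h$ is equivalent to its law given $t$. So $b^\top I(s)b=b^\top I(\infty)b$ would make $b\cdot g$ a function of $t$. For $b\ne0$ this is false, since by (A1) it takes both signs on the level sets of $t$ near $x$. Similarly, $\Gamma b=0$ forces $b\cdot g=0$ almost everywhere, so $b=0$.

By Bayes' formula, $(\hat h_s-\hat h_0)/\sqrt s\to\operatorname{Cov}(h\mid t)G$, and this quotient is bounded by $Ct^{0.9}(1+|G|)$. Therefore
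$$I(s)=I(0)+s\int\operatorname{Cov}(h\mid t)^2dF+o(s).$$
The last integral agrees with $\Gamma$ as a quadratic form on $V^\perp$. Replacing it by $\Gamma$ costs $O(s|b||\Pi b|)=o(|\Pi b|^2+s|b|^2)$. ∎

Write the column of a peripheral node at $Y_j$ as
$$a_j=t(Y_j)\mathbf 1+\delta_j+\xi_j,\qquad(\delta_j)_i=f(Z_i,Y_j)-t(Y_j).$$
Given all positions, the matrix $\Xi=(\xi_j)_j$ has independent centred entries. Let $\mathbf R=(\Xi\Xi^\top)^\circ$ and $\Sigma_0=\int gg^\top dF\succ0$. By (1) and second moments in Frobenius norm,
$$\sum_j\delta_j\delta_j^\top=\lambda\mathbf Z\Sigma_0\mathbf Z^\top+o_P(\lambda mr^2),\qquad\Big\|\sum_j\delta_j\xi_j^\top\Big\|=O_P(\sqrt\lambda\,mr).\tag{4}$$

**Lemma 7.** Given the core positions, $(\mathbb E\|\mathbf R\|^4)^{1/4}\lesssim\sqrt{\lambda m}$.

*Proof.* Call the left side $\rho$; it is finite. For a uniformly random set $S$ of rows, $\mathbf R=4\,\mathbb E_S[\Xi_S\Xi_{S^c}^\top]$, with blocks padded by zeros. Condition on $S$, the positions and $\Xi_{S^c}$. Hoeffding's inequality and a union bound over $1/4$-nets of two unit spheres bound the conditional $L^4$ norm of $\|\Xi_S\Xi_{S^c}^\top\|$ by $C\sqrt m\,\|\Xi_{S^c}\|$.

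Also $\|\Xi\|^2\le\|\mathbf R\|+\max_i(\Xi\Xi^\top)_{ii}$. The maximum has $L^2$ norm $O(\lambda)$, by Poisson tail bounds and $m\le\lambda$. Thus $\rho\lesssim\sqrt{m(\rho+\lambda)}$, which gives the claim. ∎

### A.2 Proof of Theorem 3: sufficiency

In each case we find a matrix whose leading $d$ eigenvectors, or left singular vectors, asymptotically span the columns of $\mathbf Z$, by the Davis–Kahan theorem. Multiplying these vectors by $\sqrt s$ resolves the neighbourhood.

*Core.* We have $\langle X_i,X_l\rangle=p-|Z_i-Z_l|^2/2+O(r^4)$. So the core matrix $\mathbf A^C$ satisfies
$$H\,\mathbb E[\mathbf A^C\mid\mathbf Z]\,H=H\mathbf Z\mathbf Z^\top H+O(mr^4+1).$$
The signal eigenvalues are of order $mr^2$ and the noise has norm $O_P(\sqrt m)$. This suffices when $mr^4\to\infty$.

If $p=1$, use the complement of the core, whose edge probabilities are at most $2r^2$. Remove the edges at its nodes of degree above $4mr^2$. When $mr^2\to\infty$, the expected number of such nodes is at most $me^{-cmr^2}=o(r^{-2})$.

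Theorem 1.1 of Le et al. (2017) concerns graphs on $m$ nodes with independent edges and $\bar d=m\max p_{il}$. It states that, with probability at least $1-1/m$, removing edges at any $10m/\bar d$ or fewer nodes leaves a matrix within $C(\sqrt{\bar d}+\sqrt{d'})$ of the original expectation, where $d'$ is the new maximum degree. Here that bound is $O(\sqrt{mr^2})=o(mr^2)$, as required.

*Slice, when $\lambda^2r^{d+4}\to\infty$.* This condition implies $\lambda r^2\to\infty$. Let $\mathbf N=(\sum_ja_ja_j^\top)^\circ$ count common peripheral neighbours, with row sums $n_i$ and total $n_+$. Apply the centring of Székely and Rizzo (2014):
$$U(\mathbf N)_{il}=\mathbf N_{il}-\frac{n_i+n_l}{m-2}+\frac{n_+}{(m-1)(m-2)}\quad(i\ne l),\qquad U(\mathbf N)_{ii}=0.$$
This linear map annihilates matrices with off-diagonal entries $\alpha_i+\alpha_l$. It produces zero row sums, and $\|U(\mathbf N)-\mathbf N\|\lesssim|\mathbf N\mathbf 1|/\sqrt m$.

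We may therefore replace $a_j$ by $\delta_j+\xi_j$. Then (4) and Lemma 7 give
$$U(\mathbf N)=\lambda\mathbf Z\Sigma_0\mathbf Z^\top+o_P(\lambda mr^2)+O_P(\sqrt{\lambda m}).$$
The last term is $o_P(\lambda mr^2)$ because $\lambda mr^4\to\infty$.

*Slice, when $V=\mathbb R^d$ and $\lambda r^2\to\infty$.* Take any $K$ for which the matrix $B$ with rows $\int t^kg^\top dF$, $0\le k\le K$, has rank $d$. Let $\hat t_j$ be the mean of column $j$, and define the weighted degrees
$$\mathbf S_{ik}=\sum_ja_{ij}\,\hat t_j^{\,k},\qquad0\le k\le K.$$
For a column at $y$, write $f_i=f(Z_i,y)$. The difference $a_i-a_l$ vanishes unless $a_i+a_l=1$, so
$$\mathbb E\big[(a_i-a_l)\hat t^{\,k}\big]=(f_i-f_l)\,\mathbb E\Big(\frac{1+\sum_{q\ne i,l}a_q}{m}\Big)^k=(f_i-f_l)\{t^k+o(1)\},$$
uniformly in $y$. Hence the difference of rows $i$ and $l$ of $\mathbf S$ has mean $\lambda\{B(Z_i-Z_l)+o(r)\}$ and variance $O(\lambda)$. Averaging over $l$ gives
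$$\|H\mathbf S-\lambda H\mathbf ZB^\top\|_F=o(\lambda r\sqrt m)+O_P(\sqrt{\lambda m})=o_P(\lambda r\sqrt m).$$
The $d$ singular values of the signal are of order $\lambda r\sqrt m$. ∎

### A.3 The information in each view

Fix $Z_2,\dots,Z_m$ with $\sum_{l\ge2}Z_lZ_l^\top=s\{\mathrm{Id}+o(1)\}$, and regard $z=Z_1$ as the parameter.

**Lemma 8.** Each view is a function of a larger observation whose Fisher information $\mathcal I(z)$ satisfies the following bounds, uniformly in $|z|\le r$.

- Core: $\|\mathcal I\|\lesssim mr^2$ if $p<1$, and $\|\mathcal I\|\lesssim m$ if $p=1$.
- Whole graph: $\mathcal I\preceq\{1+o(1)\}\lambda I(\infty)$.
- Slice: $\mathcal I\preceq\{1+o(1)\}J+o(r^{-2})\,\mathrm{Id}$.

*Proof.* A node with known position contributes $\nabla f\nabla f^\top/\{f(1-f)\}$, which is $O(t^{0.9})$ by (2). For a core node with $p<1$, it is $O(r^2)$. Revealing all other positions gives the first two claims, by dominated convergence.

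For the slice, pass to a subsequence on which $s$ converges in $[0,\infty]$. The case $s\to\infty$ follows from the bound for the whole graph.

Otherwise, reveal $t$ for every peripheral node. Reveal also the positions of those with $\|y-x\|\le C_0r$ or $t\le C_0r^{10}$, where $C_0$ is large. These nodes and the core contribute $O(\lambda r^d+\lambda r^4)$, by (A2). Call the remaining values of $t$ *ordinary*. For them, (1) and (2) give, for all $|z|\le r$,
$$|f(z,y)-t|\le\min\{v/4,\ Cr\sqrt v\},\qquad v/2\le f(1-f)\le2v .$$
So $k(y)=\nabla f(z,y)/\sqrt v$ satisfies $|k|^2\lesssim t^{0.9}$ and $k=h+O(rt^{0.9}/\sqrt v)$.

Given what was revealed, the columns are independent. An ordinary column has law $P=\mathbb E[P_y\mid t]$, where $P_y$ is the product of the Bernoulli laws with parameters $f_l=f(Z_l,y)$. Its information in direction $b$ is
$$i_t(b)=\sum_a\frac{(\partial_bP(a))^2}{P(a)}\lesssim t^{0.9}|b|^2.$$
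The ordinary columns contribute $\lambda\int i_t(b)\,dF$ in total.

*Case $s\to s_*\in(0,\infty)$.* Fix $t\in(0,p)$ and work under the law of i.i.d. Bernoulli$(t)$ entries. The vector $G_m=(sv)^{-1/2}\sum_{l\ge2}Z_l(a_l-t)$ is asymptotically standard Gaussian. Let $L_y$ be the likelihood ratio of entries $2,\dots,m$ under $P_y$. Expanding its logarithm shows that
$$L_y-\exp(\sqrt s\,h\cdot G_m-s|h|^2/2)\to0$$
in probability, uniformly over $y$ with this value of $t$. Both terms are bounded in $L^2$, so the convergence holds in $L^1$. Now
$$i_t(b)=\{1+o(1)\}\,\mathbb E\,\frac{\mathbb E[(b\cdot k)L_y\mid t]^2}{\mathbb E[L_y\mid t]},$$
where the inner expectations are over $y$. The map $(\alpha,\beta)\mapsto\alpha^2/\beta$ is Lipschitz on $|\alpha|\le C\beta$. Hence $i_t(b)\to\mathbb E[(b\cdot\hat h_{s_*})^2\mid t]$, and dominated convergence finishes this case.

*Case $s\to0$.* Let $y,y',y''$ be independent given $t$, and mark their associated quantities with primes. Jensen's inequality gives $1/P\le\mathbb E[1/P_{y''}]$. The sum over $a$ then factorises:
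$$i_t(b)\le\mathbb E\Big[\varrho\,(b\cdot k)(b\cdot k')\prod_{l\ge2}(1+c_l)\Big],\qquad
\varrho=\frac v{f_1''(1-f_1'')},\quad c_l=\frac{(f_l-f_l'')(f_l'-f_l'')}{f_l''(1-f_l'')}.$$
Here $\varrho\le2$ and $\sum_l|c_l|\lesssim s$. For fixed $t$, we have $\varrho\to1$ and
$$\prod_{l\ge2}(1+c_l)-1=s\{(h-h'')\cdot(h'-h'')+o(1)\}.$$
By dominated convergence, this part of the product contributes
$$s\int\mathbb E\big|\mathbb E[(b\cdot h)h\mid t]-\mathbb E[b\cdot h\mid t]\,h''\big|^2dF+o(s|b|^2)=s\,b^\top\Gamma b+o(|\Pi b|^2+s|b|^2).$$

The remaining part is the integral of $\mathbb E[\varrho\mid t]\,\mathbb E[b\cdot k\mid t]^2$. Its square root is at most
$$\{1+o(1)\}\{b^\top I(0)b\}^{1/2}+C|b|\,\epsilon_r^{1/2},\qquad\epsilon_r=r^2+r^d\log(1/r).$$
Indeed, $v\gtrsim\|y-x\|^2$ near $x$, so the integral of $r^2t^{1.8}/v$ over ordinary $t$ is $O(\epsilon_r)$. The revealed nodes also contribute $O(\lambda\epsilon_r)$.

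Finally, $r^2=o(s)$ and $r^{d/2}\asymp\{s/(\lambda r^2)\}^{1/2}\le s+1/(\lambda r^2)$. Hence $\epsilon_r=o\{s+1/(\lambda r^2)\}$, and (3) completes the proof. ∎

### A.4 Proofs of necessity in Theorem 3 and of Theorem 4(a)

**Lemma 9.** Let $a,b\in\mathbb R^d$ depend on $\lambda$, with $a\cdot b=1$, $|b|=o(r)$ and $\sup_zb^\top\mathcal I(z)b\le1+o(1)$. Then every estimator satisfies, for every $L>0$,
$$\liminf\mathbb E\min\{(a\cdot(\hat Z_1-Z_1))^2,4L^2\}\ge(1+\pi^2/L^2)^{-1}.$$

*Proof.* Let $\theta$ have density $L^{-1}\cos^2(\pi\theta/2L)$ on $[-L,L]$, whose Fisher information is $\pi^2/L^2$. Independently, let $Z'$ have the law of $Z_1$ conditioned to lie at least $L|b|$ inside its support. The laws of $Z_1$ and $Z'+\theta b$ differ by $o(1)$ in total variation, so we may use the latter and reveal $Z'$.

Estimate $\theta$ by $a\cdot(\hat Z_1-Z')$, clipped to $[-L,L]$. Its squared error is at most the displayed loss. The van Trees inequality (Gill and Levit, 1995) bounds its mean squared error below by the reciprocal of the sum of the prior information and the average data information. ∎

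For Theorem 4(a), take $a=J^{1/2}e$ and $b=J^{-1/2}e$, and apply Lemma 8. The whole graph is treated in the same way.

Now suppose a condition in Theorem 3 fails. By Lemmas 6 and 8, along a subsequence there is a unit vector $e$ with $r^2\sup_ze^\top\mathcal I(z)e=O(1)$.

If the view resolved the neighbourhood, we could label the core at random and align the embedding with $Z_2,\dots,Z_m$ by orthogonal least squares. This would estimate $Z_1$ with error $o_P(\eta r)$, for some sufficiently slow $\eta\to0$. That contradicts Lemma 9 with $b=\eta re$ and $a=e/(\eta r)$. ∎

### A.5 Proof of Theorem 4(b)

**The estimator.** Fix an integer $D\ge1$ with $\lambda r^{2D+2}\to0$, a large integer $K$, and small $\kappa,\eta>0$. Put $\lambda'=(1-\eta)\lambda$. The core nodes other than node 1 and the anchors are the *training nodes*.

1. Set aside each peripheral node with probability $\eta$. From these columns and the training rows, compute the leading $d$ eigenvectors of $U(\mathbf N)$ on $\mathbf 1^\perp$. Their rows $c_l\in\mathbb R^d$ satisfy $\sum_lc_l=0$ and $\sum_lc_lc_l^\top=\mathrm{Id}$.
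2. For each remaining column $j$, let $\hat t_j$ be its mean over the training rows, and put $u_j=(1+s)^{-1/2}\sum_lc_la_{lj}$. Let $w_j$ list all monomials in $(\hat t_j,u_j)$ of degree at most $K$.
3. For node 1 and each anchor, compute $S_i=\sum_ja_{ij}w_j$.
4. Over the anchors, regress $S_i$ on the polynomials in $Z_i$ of degree at most $D$. Let $\hat\Psi$ be the fitted map and $\lambda'\hat W$ the residual covariance.
5. Choose $\hat Z_1$ to minimise $(S_1-\hat\Psi(z))^\top(\hat W+\kappa\,\mathrm{Id})^{-1}(S_1-\hat\Psi(z))$ over $|z|\le r$.

Condition on the training positions and step 1. For a column at $y$, the mean of $u$ is bounded, since $\sum_lc_l=0$ and $|f_l-t|\lesssim r$. By Hoeffding's inequality, all its moments are bounded uniformly in $y$. With integrals over the periphery, define
$$B=\int\mathbb E[w\mid y]\,g^\top dF,\qquad W=\int\mathbb E[ww^\top\mid y]\,v\,dF .$$

**The moments capture the information.** We claim that, for any $\varepsilon'>0$ and suitable $K$ and $\kappa$, with probability tending to one,
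$$B^\top(W+\kappa\,\mathrm{Id})^{-1}B\succeq(1-\varepsilon')I(s).\tag{5}$$
For any scalar polynomial $\omega=\gamma^\top w$, the quadratic form on the left, evaluated at $b$, is at least
$$Q(\omega,b)-\kappa|\gamma|^2,\qquad Q(\omega,b)=\int\mathbb E\big[2\omega\,(b\cdot g)-\omega^2v\mid y\big]\,dF .$$

Let $s_*=\lim s$. If $s_*>0$ or $V\ne\mathbb R^d$, the hypotheses imply $\lambda^2r^{d+4}\to\infty$. Section A.2 then shows that the matrix with rows $c_l$ is within $o_P(1)$, in Frobenius norm, of a rotation of the matrix with rows $Z_l/\sqrt s$. Rotating $u$ preserves the space of polynomials and changes $|\gamma|$ by a bounded factor, so we take this rotation to be the identity. Thus $\max_l|c_l|\to0$ and, uniformly in $y$,
$$\sum_lc_lf_l=\sqrt s\,\{g+o(1)\}.\tag{6}$$

*Case $I(s_*)\succ0$.* If $s_*>0$, then given $y$ the pair $(\hat t,u)$ converges in law, with all moments, to
$$\big(t,\ (1+s_*)^{-1/2}\sqrt v\,(\sqrt{s_*}\,h+G)\big),$$
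read as $(t,g)$ if $s_*=\infty$. If $s_*=0$, use only $\hat t$, which converges to $t$.

The limit of $Q$ is maximised by $v^{-1}$ times the conditional expectation of $b\cdot g$ given these limiting variables. The maximum is $b^\top I(s_*)b$. Polynomials are dense in the relevant $L^2$ space, because $v\,dF$ is finite and the variables have exponential moments. Approximate the maximiser for each basis vector $b$, extend linearly, and take $\kappa$ small. This proves (5).

*Case $s_*=0$ and $V\ne\mathbb R^d$.* For a vector polynomial $\alpha$ and a matrix polynomial $\beta$, take
$$\omega=\alpha(\hat t)^\top\Pi b+\sqrt s\,u^\top\beta(\hat t)b .$$
Couple the column with i.i.d. Bernoulli$(t)$ entries. This shows that $\mathbb E[\alpha(\hat t)\mid y]$ is within $O(r)$ of a function of $t$ alone, which tends uniformly to $\alpha(t)$. Any function of $t$ integrates to zero against $(b-\Pi b)\cdot g$.

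For a scalar polynomial $q$, the value $\mathbb E[q(\hat t)\mid y,a_l=1]$ varies with $l$ by $O(r/m)$. Together with (6), this gives
$$\mathbb E[q(\hat t)u\mid y]=\sqrt s\,\{q(t)g+o(1)\}.$$
Also $\mathbb E[uu^\top\mid y]\to v\,\mathrm{Id}$ and $r=o(\sqrt s)$. Therefore, up to $o(|\Pi b|^2+s|b|^2)$,
$$Q=\int\big\{2(\alpha^\top\Pi b)(g^\top\Pi b)-v(\alpha^\top\Pi b)^2\big\}dF+s\int\big\{2(g^\top\beta b)(g^\top b)-v^2|\beta b|^2\big\}dF .$$
At $\alpha=\mathbb E[g\mid t]/v$ and $\beta=\mathbb E[gg^\top\mid t]/v^2$, this equals $b^\top\{I(0)+s\Gamma\}b$. Approximate these two functions by polynomials in $L^2(v\,dF)$ and $L^2(v^2dF)$ respectively. Since $|\gamma|^2\lesssim|\Pi b|^2+s|b|^2$, equation (3) proves (5) for small $\kappa$.

**The error.** Condition further on the peripheral positions and the training rows. Given their coordinates, node 1 and the anchors have independent vectors $S_i$, with means
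$$\Psi(Z_i),\qquad\Psi(z)=\sum_jw_jf(z,Y_j).$$
Their covariances are $\lambda'\{W+o_P(1)\}$. Since $\sum_j|w_j|^4t(Y_j)^{0.9}=O_P(\lambda)$, the centred vectors divided by $\sqrt\lambda$ have bounded fourth moments and are asymptotically Gaussian.

By (A2), each derivative of $\Psi$ is $O_P(\lambda)$. The regression design, written in $Z_i/r$, is asymptotically non-singular. Consequently
$$\sup_{|z|\le r}|\hat\Psi-\Psi|=O_P\big(\sqrt{\lambda/m_0}+\lambda r^{D+1}\big)=o_P(\sqrt\lambda),\qquad\hat W=W+o_P(1).$$
Moreover, $\nabla\Psi=\lambda'\{B+O_P(r+\lambda^{-1/2})\}$ on the ball. By (5), the least singular value of $B$ is at least of order $\min(\sqrt s,1)$, which dominates $r+\lambda^{-1/2}$. So, uniformly on the ball,
$$\Psi(z)-\Psi(Z_1)=\lambda'B(z-Z_1)+o_P\big(\lambda|B(z-Z_1)|\big).$$

Comparing the objective in step 5 at $\hat Z_1$ and $Z_1$ gives $|B(\hat Z_1-Z_1)|=O_P(\lambda^{-1/2})$. On that scale, the objective differs by $o_P(\lambda)$ from that of a linear least squares problem. The solution of the linear problem is within $o_P(r)$ of $Z_1$, so it lies in the ball with probability tending to one. With $\Omega=(W+\kappa\,\mathrm{Id})^{-1}$, it follows that
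$$\hat Z_1-Z_1=(\lambda'B^\top\Omega B)^{-1}B^\top\Omega\,\{S_1-\Psi(Z_1)+o_P(\sqrt\lambda)\}.$$
Since $\Omega W\Omega\preceq\Omega$, (5) shows that $J^{1/2}(\hat Z_1-Z_1)$ is conditionally asymptotically centred Gaussian, with covariance at most $\{(1-\eta)(1-\varepsilon')\}^{-1}\mathrm{Id}$. Taking $\eta$ and $\varepsilon'$ small proves the theorem. ∎

### A.6 Proof of Proposition 5

Here $mr^2\to0$ and $\lambda mr^2=o(\sqrt{\lambda m})$. Let $\mathbf K$ be the Gram matrix of the rows of the slice, and let $e=\mathbf 1/\sqrt m$. Write $\sigma(z)=\int f(1-f)\,dF$, integrating over the periphery, and set
$$\Delta=\lambda\operatorname{diag}\{\nabla\sigma(0)\cdot Z_i\},\qquad\mathbf M=H(\Delta+\mathbf R)H,\qquad\tau=\sqrt{\lambda m}+\lambda r|\nabla\sigma(0)| .$$
The core block is within $O_P(\sqrt m)$ of $p\mathbf 1\mathbf 1^\top$. By fourth moments, the diagonal entries of $\Xi\Xi^\top$ are uniformly within $O_P(m^{1/4}\sqrt\lambda)$ of $\lambda\sigma(Z_i)$. Expanding the columns and using (4) and Lemma 7, we obtain $\|\mathbf M\|=O_P(\tau)$ and
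$$e^\top\mathbf Ke\asymp\lambda m,\qquad|H\mathbf Ke|=O_P(\lambda mr),\qquad H\mathbf KH=\lambda\sigma(0)H+\mathbf M+o_P(\tau).$$

Let $\hat u$ be one of the eigenvectors $2,\dots,d+1$ of $\mathbf K$. By interlacing, its eigenvalue is $O_P(\lambda)$. Projecting the eigenvector equation onto $e$ gives $e\cdot\hat u=O_P(r)$. Projecting it by $H$ then shows that $H\hat u$ is an eigenvector of $\mathbf M$ up to a residual $O_P(\lambda mr^2)+o_P(\tau)=o_P(\tau)$.

Suppose that $\|\hat P-P\|\to0$ in probability. These $d$ approximate eigenvectors would asymptotically span the columns of $H\mathbf Z$. For $z$ the normalised first column of $H\mathbf Z$, we would have
$$|(\mathrm{Id}-P)(\Delta+\mathbf R)z|=o_P(\tau).\tag{7}$$

Given $\mathbf Z$, the entries of $\mathbf R$ above the diagonal are centred and uncorrelated, with variances of order $\lambda$. Hence $\mathbb E|\mathbf Rz|^2\asymp\lambda m$, while $\mathbb E|P\mathbf Rz|^2=O(\lambda)$. Also $|(\mathrm{Id}-P)\Delta z|\gtrsim\lambda r|\nabla\sigma(0)|$ with probability tending to one, because a product of two non-zero linear functions is not affine on the ball.

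The left side of (7) therefore has conditional second moment at least $c\tau^2$. Its fourth moment is $O(\tau^4)$ by Lemma 7. The Paley–Zygmund inequality contradicts (7). ∎
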